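# Functional Linear Regression for Randomly Sampled Curves: Separating the Cost of Sampling from the Cost of Noise

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A functional covariate recorded at $N$ random times loses information in two ways: the curve is unseen between the times, and the recorded values contain error. Existing minimax rates merge these losses. We separate them for periodic curves observed at independent uniform times. The covariance operator is unknown but equivalent to one with Fourier eigenvalues $|k|^{-a}$, $a>1$, and the slope has Sobolev smoothness $s>1/2$. Under fourth moment conditions, we determine the minimax estimation and prediction risks for large sample sizes $n$, up to constants that are uniform in $N\ge2$ and in the noise level $\tau\in[0,1]$. Without noise, nearly coincident times reveal derivatives of the curve. For $a>2$ this improves the exponent of the rate, which then depends on the value of a fixed $N$. At every noise level, not knowing the covariance costs one measurement per curve. The fully observed rate is attained if and only if $N\gtrsim n^{1/(a+2s+1)}+\tau^2n^{a/(a+2s+1)}$. The optimal estimator assumes that $a$, $\tau$ and the slope class are known, and uses conditional expectation scores from a working covariance as instruments.

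*Some key words*: Conditional expectation score; Divided difference; Measurement error; Minimax rate; Phase transition.

## 1. INTRODUCTION

Functional linear regression is well understood when the covariate curves are seen in full (Cai & Hall, 2006; Hall & Horowitz, 2007; Cardot & Johannes, 2010; Yuan & Cai, 2010). If the eigenvalues decay like $k^{-a}$ and the slope has smoothness $s$, the optimal squared $\mathcal L^2$ error from $n$ subjects is $n^{-2s/(a+2s+1)}$.

In practice each curve is measured at $N$ times, possibly with error (Yao et al., 2005a,b). Zhou et al. (2023) showed that least squares on Monte Carlo scores attains the fully observed rate once $N$ exceeds a power of $n$ between $1/2$ and $1$. Yan & Yao (2026a,b) and Cai & Li (2026) have since obtained minimax rates for all sampling frequencies, in their respective model classes. For independent random times and squared $\mathcal L^2$ error, the rate is
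$$
n^{-2s/(a+2s+1)}+(nN)^{-2s/(2a+2s+1)}. \tag{1}
$$
In (1) the noise level is absorbed into the constants, and all bounded values of $N$ give the same rate. The formula does not say whether its second term is due to sampling or to noise. The distinction matters for data such as the randomly subsampled spectra of Zhou et al. (2023), where few values are retained but each is accurate. It also bears on the choice of scores. The Monte Carlo score has variance of order $1/N$ even without noise. The conditional expectation score adjusts to the noise level, but Zhou et al. (2023, Remark 2) left the theory of regression based on it open.

We determine the minimax risk jointly in $n$, $N$ and the noise level $\tau$. The setting has periodic curves, independent uniform times, $s>1/2$, fourth moment bounds, and an unknown covariance that is bounded above and below by multiples of a reference operator. There are three main findings.

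First, the second term of (1) is in general a cost of noise. For $\tau=0$ and fixed $N\ge2$, the minimax risk has order
$$
n^{-2s/(2a+2s+1-\omega)},\qquad \omega=\max_{j\in\{0,\dots,N-2\}}\min(j,\,a-1-j),
$$
apart from logarithmic factors at integer $a$, which we determine exactly. This is polynomially faster than (1) when $a>2$ and $N\ge3$. The gain comes from the rare subjects whose measurement times nearly coincide, and it disappears if the times are kept apart.

Second, the minimax risk with unknown covariance and $N$ measurements has the same order as that with the known reference covariance and $N-1$ measurements. For smooth, noise-free and sparsely sampled curves, this difference changes the exponent.

Third, one construction based on conditional expectation scores is rate-optimal for all $N\ge2$ and $\tau\in[0,1]$. It estimates no eigenfunctions and needs no eigengaps.

Closely spaced observations are known to be valuable elsewhere. Poisson sampling avoids aliasing in spectral analysis (Shapiro & Silverman, 1960), and close pairs are used in spatial designs (Diggle & Lophaven, 2006). Divided differences are a classical measure of how smooth an interpolant can be (de Boor, 1975). We use these ideas to quantify the effect of accidental clusters on regression.

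We identify $[0,1]$ with the circle and write $\psi_k(t)=\exp(2\pi\mathrm ikt)$ and $\langle k\rangle=\max(1,|k|)$ for $k\in\mathbb Z$. For $f=\sum f_k\psi_k$, let $\|f\|_r^2=\sum\langle k\rangle^{2r}|f_k|^2$, with inner product $\langle\cdot,\cdot\rangle_r$; the subscript is omitted from the $\mathcal L^2$ inner product. A star denotes conjugate transpose and $\vee$ a coordinatewise maximum. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on the fixed constants in Conditions 1–3, but never on $n$, $N$ or $\tau$.

## 2. PROPOSED METHODOLOGY

### 2.1. Model setting and challenges

For independent and identically distributed subjects $i=1,\dots,n$, we observe $Y_i$ and $(T_{ij},X_{ij})_{j\le N}$, where
$$
Y_i=\int X_i(t)\beta(t)\,\mathrm dt+e_i,\qquad X_{ij}=X_i(T_{ij})+\varepsilon_{ij}.
$$
The curves, times and errors are mutually independent. The times are uniform on the circle, and the errors have mean zero. The curve $X$ has mean zero, covariance operator $C$ and Fourier coefficients $\xi_k$. The reference operator $\Lambda$ is defined by $\Lambda\psi_k=\lambda_k\psi_k$ with $\lambda_k=\langle k\rangle^{-a}$, and has kernel $\Lambda(t-t')=\sum_k\lambda_k\psi_k(t-t')$.

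The slope solves $C\beta=g$, where $g_k=E(\xi_kY)$. Its estimation therefore depends on how well high-frequency scores can be recovered on average. The Monte Carlo score $N^{-1}\sum_jX_{ij}\overline{\psi_k(T_{ij})}$ is unbiased for $\xi_{ik}$, but the large low-frequency components of the curve act on it as noise.

A heuristic shows how to do better when $\tau=0$ and $N$ is fixed. With probability of order $k^{-j}$, some $j+1$ of the times lie within distance $1/k$ of one another. Their divided difference removes the low frequencies and multiplies the signal-to-noise ratio at frequency $k$ by about $k^{\min(2j,a-1)}$. The average gain is thus $k^{\min(j,a-1-j)}$.

Three difficulties remain. Clusters occur at all scales and may be nested. They must be combined without bias although $C$ is unknown. A lower bound must also rule out every other use of them.

### 2.2. Proposed method

For one subject with times $T=(T_1,\dots,T_N)$ and measurement vector $\mathbf X$, put $\Sigma_T=\{\Lambda(T_j-T_l)\}_{j,l}+\tau^2\mathrm{Id}$. This matrix is almost surely invertible, even when $\tau=0$. Under the working covariance $\Lambda$, the conditional expectation score of Yao et al. (2005a) is $\lambda_k\psi_k(T)^*\Sigma_T^{-1}\mathbf X$. We rescale it by a deterministic constant:
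$$
U_k=\frac{\psi_k(T)^*\Sigma_T^{-1}\mathbf X}{I_N(k)},\qquad I_N(k)=E\{\psi_k(T)^*\Sigma_T^{-1}\psi_k(T)\}. \tag{2}
$$

We split the measurements within each subject. Let $U_{ik}$ be the score (2) computed from the first $N-1$ measurements of subject $i$, with $I_{N-1}$ in place of $I_N$. Set
$$
\hat g_k=\frac1n\sum_{i=1}^nU_{ik}Y_i,\qquad (\hat Cb)_k=\frac1n\sum_{i=1}^nU_{ik}X_{iN}\,b(T_{iN}).
$$
Let $\mathcal B_K$ be the set of real trigonometric polynomials $b$ of degree at most $K$ with $\|b\|_s\le L$. The estimator is
$$
\hat\beta=\underset{b\in\mathcal B_K}{\arg\min}\sum_{|k|\le K}\lambda_k^{-1}\,|\hat g_k-(\hat Cb)_k|^2, \tag{3}
$$
with ties resolved by taking the smallest norm. If $C=\Lambda$ is known, we compute the scores from all $N$ measurements and replace $\hat C$ by $\Lambda$.

*Remark 1.* The term $X_{iN}b(T_{iN})$ is the Monte Carlo integral of Zhou et al. (2023) based on one point, and $U_{ik}$ serves as an instrument for it. Removing bias by multiplying distinct measurements follows Yao et al. (2005a) and Yan & Yao (2026a). Our construction differs from theirs in the choice of instrument.

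*Remark 2.* The scores (2) remain exactly unbiased when $C\ne\Lambda$. Our results thus give an optimality theory for regression based on conditional expectation scores. They do not cover least squares on scores from an estimated covariance.

*Remark 3.* The constants $I_N(k)$ do not depend on the data, and (3) is a convex quadratic problem. The method requires $a$, $s$, $L$ and $\tau$. We do not study adaptation to these quantities.

## 3. THEORETICAL RESULTS

We work under the following conditions.

*Condition 1.* The process $X$ is measurable and mean-square continuous, and $c_0\Lambda\preceq C\preceq c_1\Lambda$, where $a>1$ and $0<c_0<1<c_1$.

*Condition 2.* The slope satisfies $\|\beta\|_s\le L$, where $s>1/2$ and $L>0$.

*Condition 3.* For some $\sigma>0$, $c_2\ge3$ and $\tau\in[0,1]$, we have $E(e^2)\le\sigma^2$, $E(\varepsilon^2)\le\tau^2$ and $E(\varepsilon^4)\le c_2\tau^4$. Moreover, $E\langle X,f\rangle^4\le c_2\langle Cf,f\rangle^2$ for all real $f\in\mathcal L^2$.

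Condition 1 is a link condition in the sense of Cardot & Johannes (2010). It allows nonstationary curves with unknown eigenfunctions, and it replaces the eigengap and eigenfunction conditions of Zhou et al. (2023). The noise level $\tau$ may vary with $n$.

Fix $\rho\in[0,a/2]$. Let $\mathcal R(n,N,\tau)$ be the minimax value of $E\|\tilde\beta-\beta\|_{-\rho}^2$ over all laws satisfying Conditions 1–3. Let $\mathcal R^\circ(n,N,\tau)$ be its value over the submodel $C=\Lambda$. The choice $\rho=0$ gives estimation error. The choice $\rho=a/2$ gives, up to constants, the prediction error $\langle C(\tilde\beta-\beta),\tilde\beta-\beta\rangle$ for a fully observed new curve.

The rates are governed by the explicit integrals
$$
V_m(y)=\int_0^1R^{a-2}\prod_{i=1}^m\min(1,y_i/R)^2\,\mathrm dR,\qquad
G_m(x,\epsilon)=\int_{[0,1]^m}\frac{\mathrm dy}{\epsilon+V_m(y\vee x^{-1})}.
$$
For $m=0$, we read $V_0=1/(a-1)$ and $G_0=1/(\epsilon+V_0)$. The quantity $V_m(y)$ plays the role of the error variance when a value of the curve is interpolated from neighbours at distances $y_1,\dots,y_m$. Put
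$$
q=\lfloor(a-1)/2\rfloor,\qquad m_N=\min(N-1,q+1),\qquad 
\kappa_N(x)=\frac{N^{-a}}{G_{m_N}(x/N,\ \tau^2N^{a-1})}.
$$
We call $\kappa_N(x)$ the effective noise at frequency $x$. It satisfies
$$
\tau^2/N\le\kappa_N(x)\le\tau^2/N+N^{-a}/(a-1), \tag{4}
$$
with equality on the right for $x\le N$. Appendix A.1 shows that $x^{a-1}\kappa_N(x)$ is nondecreasing. Hence there is a unique $K_N>0$ such that
$$
K_N^{a+2s+1}\{1+K_N^a\kappa_N(K_N)\}=n. \tag{5}
$$
We also write $K_\infty=n^{1/(a+2s+1)}$, so that the fully observed rate is $K_\infty^{-2(s+\rho)}$. In Theorems 2–5, $n$ is assumed to exceed a constant that does not depend on $N$ or $\tau$.

Our first result concerns the scores.

**THEOREM 1.** *Under Conditions 1 and 3, for all $N\ge1$ and $k\in\mathbb Z$, the scores (2) satisfy $E(U_k\mid X)=\xi_k$ and*
$$
E|U_k|^2\le c_1/I_N(k)\lesssim\lambda_k+\kappa_N(\langle k\rangle).
$$

For the Monte Carlo score, the corresponding bound has $1/N$ in place of $\kappa_N$. The improvement carries over to the slope.

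**THEOREM 2.** *Under Conditions 1–3 with $N\ge2$, the estimator (3) with $K=\lceil K_{N-1}\rceil$ satisfies*
$$
E\|\hat\beta-\beta\|_{-\rho}^2\lesssim K_{N-1}^{-2(s+\rho)}.
$$
*If $C=\Lambda$ and $N\ge1$, the known-covariance version with $K=\lceil K_N\rceil$ has risk $\lesssim K_N^{-2(s+\rho)}$.*

The next theorem is the main result. It shows that both bounds are sharp, so the measurement set aside in (3) cannot be saved by any other method.

**THEOREM 3.** *For the model defined by Conditions 1–3, uniformly in $\tau\in[0,1]$,*
$$
\mathcal R(n,N,\tau)\asymp K_{N-1}^{-2(s+\rho)}\quad(N\ge2),\qquad
\mathcal R^\circ(n,N,\tau)\asymp K_N^{-2(s+\rho)}\quad(N\ge1).
$$
*In particular, $\mathcal R(n,N,\tau)\asymp\mathcal R^\circ(n,N-1,\tau)$. The lower bounds hold already for Gaussian curves and errors.*

We now solve (5) in the principal regimes. Given $m$, define
$$
\omega=\max_{j\in\{0,\dots,m\}}\min(j,a-1-j),\qquad
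\gamma=\begin{cases}1,&a\text{ is an even integer and }m=a/2,\\-1,&a\text{ is an odd integer and }m\ge(a-1)/2,\\0,&\text{otherwise.}\end{cases}
$$

**THEOREM 4.** *Consider the model defined by Conditions 1–3. Let $N\ge2$, $m=m_{N-1}$ and $\nu=2(s+\rho)$.*

*(a) The risk $\mathcal R$ has the fully observed order $K_\infty^{-\nu}$ if and only if $N\gtrsim K_\infty+\tau^2K_\infty^a$.*

*(b) If $\tau^2\ge N^{1-a}$, then*
$$
\mathcal R\asymp n^{-\nu/(a+2s+1)}+(nN/\tau^2)^{-\nu/(2a+2s+1)}.
$$

*(c) If $\tau=0$ and $N\le K_\infty$, then*
$$
\mathcal R\asymp\left[nN^{a-\omega}\{1+\log(K_\infty/N)\}^{\gamma}\right]^{-\nu/(2a+2s+1-\omega)}.
$$

*(d) Let $p=\min(m,q)\ge1$, $\tau>0$ and $\tilde K=(nN^{(a+1)/2}/\tau)^{1/(2a+2s+1)}$. If $(N/\tilde K)^{2p}\le\tau^2N^{a-1}\le1$, then $\mathcal R$ has order $\tilde K^{-\nu}$, up to a power of $1+\log(\tilde K/N)$.*

*The same statements hold for $\mathcal R^\circ$, with $N\ge1$ and $m=m_N$.*

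Part (a) splits the phase transition into a sampling requirement and a noise requirement. Part (b) recovers (1) for fixed $\tau>0$. In part (c), $\omega$ is at most $(a-1)/2$, and it is positive exactly when $a>2$ and $m\ge1$. Part (d) shows that the gain persists under small positive noise. In that range the risk depends on $n/\tau$ rather than $n/\tau^2$.

The last theorem confirms that close times cause the gain.

**THEOREM 5.** *Replace the design by any design in which the vectors of times are independent and identically distributed across subjects, and independent of the curves and errors. Suppose that each time is uniform, and that any two times of a subject are at least $c_3/N$ apart for some $c_3>0$. Then, with a constant that also depends on $c_3$,*
$$
\mathcal R^\circ\gtrsim n^{-2(s+\rho)/(a+2s+1)}+\left(\frac{n}{\tau^2/N+N^{-a}}\right)^{-2(s+\rho)/(2a+2s+1)}.
$$

For example, take $\tau=0$, $a>2$ and a fixed $N\ge3$. Independent times with unknown covariance then give a polynomially smaller risk than a randomly shifted regular grid with known covariance.

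The proofs rest on two complementary constructions. For the upper bound, we compare the scores with a weighted sum of divided differences over all clusters. For the lower bound, we hide a narrow bump by interpolating it at many scales simultaneously. Both constructions lead to $V_m$. For unknown covariance, the bump is placed in an off-diagonal block of $C$. Detecting it then requires one measurement far from the cluster.

## 4. EXAMPLES

Table 1 lists consequences of Theorem 4 for fixed $N$. These are theoretical rates; we report no simulations. When $C=\Lambda$ is known, each noise-free rate is reached with one measurement fewer.

Table 1: Order of the minimax squared $\mathcal L^2$ error for $s=2$, fixed $N$ and unknown covariance

| $a$ | $\tau=1$, $N\ge2$; or $\tau=0$, $N=2$ | $\tau=0$, $N=3$ | $\tau=0$, $N=4$ | $\tau=0$, $N\ge5$ | Full curves |
|---|---|---|---|---|---|
| $2$ | $n^{-4/9}$ | $(n\log n)^{-4/9}$ | $(n\log n)^{-4/9}$ | $(n\log n)^{-4/9}$ | $n^{-4/7}$ |
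| $5/2$ | $n^{-2/5}$ | $n^{-8/19}$ | $n^{-8/19}$ | $n^{-8/19}$ | $n^{-8/15}$ |
| $3$ | $n^{-4/11}$ | $(n/\log n)^{-2/5}$ | $(n/\log n)^{-2/5}$ | $(n/\log n)^{-2/5}$ | $n^{-1/2}$ |
| $4$ | $n^{-4/13}$ | $n^{-1/3}$ | $(n\log n)^{-1/3}$ | $(n\log n)^{-1/3}$ | $n^{-4/9}$ |
| $6$ | $n^{-4/17}$ | $n^{-1/4}$ | $n^{-4/15}$ | $(n\log n)^{-4/15}$ | $n^{-4/11}$ |

For growing $N$, take $a=2$ and $s=3$. The fully observed rate then requires exactly $N\gtrsim n^{1/9}+\tau^2n^{2/9}$. For the corresponding smoothness in their model class, the sufficient condition of Zhou et al. (2023) is $N\gtrsim n^{2/3}$.

## APPENDIX

### A.1. Preliminaries

Write $m=m_N$, $V=V_m$ and $F=1/(\tau^2+V)$. The function $V$ is symmetric and nondecreasing in each argument. A change of variable gives
$$
V(cy)\le c^{a-1}V(y)\qquad(c\ge1).
$$
Hence $F$ and $G_m$ change by bounded factors when their arguments do. Also, $\kappa_N(x)$ is nonincreasing and $x^{a-1}\kappa_N(x)$ is nondecreasing.

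For $1\le M\le N$ and $y\in(0,1]^m$, we have $V(y/M)\asymp M^{1-a}V(y)$. If $m\le q$, this holds because $N$ is bounded. If $m=q+1$, then $2m>a-1$ and
$$
0\le M^{a-1}V(y/M)-V(y)=\prod_iy_i^2\int_1^MR^{a-2-2m}\,\mathrm dR\lesssim\prod_iy_i^2\lesssim V(y).
$$
Consequently, for $x\ge M$,
$$
\int_{[0,1]^m}F\{(y/M)\vee x^{-1}\}\,\mathrm dy\asymp M^{a-1}G_m(x/M,\tau^2M^{a-1}). \tag{A1}
$$

For $w\in\mathbb C^N$, define
$$
w(f)=\sum_lw_lf(T_l),\qquad \|w\|_T^2=\sum_{j\in\mathbb Z}\lambda_j|w(\psi_j)|^2+\tau^2\sum_l|w_l|^2.
$$
Since $\|w\|_T^2$ is the quadratic form of $\Sigma_T$, the Cauchy–Schwarz inequality gives
$$
J_T(f):=f(T)^*\Sigma_T^{-1}f(T)=\sup_{w\ne0}\frac{|w(f)|^2}{\|w\|_T^2}\le\min\Big\{\|f\|_{a/2}^2,\ \tau^{-2}\sum_l|f(T_l)|^2\Big\}. \tag{A2}
$$
The second entry of the minimum is omitted when $\tau=0$.

Let $f[t_0,\dots,t_r]$ denote a divided difference. It is bounded in modulus by $\sup|f^{(r)}|/r!$, where the supremum is over the convex hull of the nodes. Its explicit formula shows that, for $p\le r$,
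$$
f[t_0,\dots,t_r]=\tilde f[t_0,\dots,t_p]+\sum_{i>p}\frac{f(t_i)}{\prod_{l\ne i}(t_i-t_l)},\qquad
\tilde f(t)=\frac{f(t)}{\prod_{i>p}(t-t_i)}. \tag{A3}
$$

By Condition 1, $X(t)=\sum\xi_j\psi_j(t)$ in mean square for every $t$. The covariance and fourth moment bounds therefore extend to finite linear combinations of point values.

### A.2. Proof of Theorem 1

Write $U_k=\sum_lw_l\mathbf X_l$. Then $\|w\|_T^2=J_T(\psi_k)/I_N(k)^2$, so
$$
E|U_k|^2\le c_1E\|w\|_T^2=c_1/I_N(k).
$$
Shifting all times by $t$ preserves their law and $\Sigma_T$, and multiplies $w(\psi_j)$ by $\psi_{j-k}(t)$. Thus $Ew(\psi_j)=1\{j=k\}$. The series $\sum_j\xi_jw(\psi_j)$ converges in mean square, because $E\sum_j\lambda_j|w(\psi_j)|^2<\infty$. Hence $E(U_k\mid X)=\xi_k$.

It remains to bound $1/I_N(k)$. By (A2) and the Cauchy–Schwarz inequality, any weight vector $w=w(T)$ with $Ew(\psi_k)\ne0$ satisfies
$$
1/I_N(k)\le E\|w\|_T^2/|Ew(\psi_k)|^2. \tag{A4}
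$$
The weights $w_l=\overline{\psi_k(T_l)}/N$ give $1/I_N(k)\lesssim\lambda_k+1/N$. This settles the case $N=1$ and the case of bounded $|k|$. By symmetry, we may now assume that $m\ge1$ and that $k$ is positive and large.

*Step 1: one cluster.* Consider nodes $t_0$ and $t_i=t_0+d_i$ for $i=1,\dots,m$, where $d_1>0$ and $d_{i+1}\ge\Gamma d_i$. The error of Lagrange extrapolation to $t_0$ is
$$
D(f)=f(t_0)-\sum_{i=1}^mL_if(t_i)=(-1)^md_1\cdots d_m\,f[t_0,\dots,t_m],\qquad L_i=\prod_{l\ge1,\ l\ne i}\frac{d_l}{d_l-d_i}.
$$
As $\Gamma\to\infty$, we have $L_1\to1$ and $L_i\to0$ for $i\ge2$, uniformly in $d$. Fix $\Gamma\ge2$, depending only on $a$, such that $|L_1-1|+\sum_{i\ge2}|L_i|\le2/5$. If $\cos(2\pi kd_1)\le0$, then
$$
1\le\sqrt2-2/5\le|D(\psi_k)|\le3. \tag{A5}
$$

For $j\ne0$, let $h=1/|j|$ and apply (A3), with $p$ equal to the number of $d_i$ that are at most $h$. On $[t_0,t_p]$ we have $|t-t_i|\ge d_i/2\ge h/2$ for $i>p$. The first term of (A3) is therefore $\lesssim h^{-p}\prod_{i>p}d_i^{-1}$. Each remaining term obeys the same bound, because $|t_i-t_l|\ge\max(d_i,d_l)/2$. It follows that
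$$
|D(\psi_j)|\lesssim\prod_{i=1}^m\min(1,|j|d_i).
$$
Since $D(\psi_0)=0$, comparison of the sum over $j$ with an integral gives
$$
\|D\|_T^2\lesssim V(d)+\tau^2=1/F(d). \tag{A6}
$$

*Step 2: all clusters.* Let $M=\min(k,N)$ and $\ell=\max\{1/(2N),4\Gamma^q/k\}$. Then $\ell\asymp1/M$, and $\ell\le1/2$ for large $k$. Define
$$
\mathcal D=\{d:\ d_1\ge1/k,\ \ d_{i+1}\ge\Gamma d_i,\ \ d_m\le\ell,\ \ \cos(2\pi kd_1)\le0\}.
$$
For an ordered tuple $A=(i_0,\dots,i_m)$ of distinct indices, let $d^A_l=T_{i_l}-T_{i_0}$ modulo one. Call $A$ admissible if $d^A\in\mathcal D$. For admissible $A$, let $D_A$ be the weight vector of Step 1 and put
$$
z_A=F(d^A)\,\overline{D_A(\psi_k)}\,D_A.
$$
Otherwise put $z_A=0$. Take $w=\sum_Az_A$. By (A5) and (A6),
$$
Q:=Ew(\psi_k)\asymp N^{m+1}\int_{\mathcal D}F,\qquad \sum_AE\|z_A\|_T^2\lesssim Q.
$$

We expand $E\|w\|_T^2$ over pairs of tuples. Shift invariance gives $Ez_A(\psi_j)=0$ for $j\ne k$. Disjoint tuples are independent and have disjoint supports in $\mathbb C^N$. Their total contribution is therefore at most $\lambda_kQ^2$.

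Now fix the times in $A$. An admissible tuple that overlaps $A$ has at most $m$ new points, all within distance $\ell$ of a shared point. The conditional expected number of such tuples is $\lesssim\sum_{r\le m}(2N\ell)^r\lesssim(N\ell)^m$. For two admissible tuples, bound the inner product by $(\|z_A\|_T^2+\|z_{A'}\|_T^2)/2$. The overlapping pairs then contribute $\lesssim(N\ell)^mQ$. By (A4),
$$
\frac1{I_N(k)}\lesssim\lambda_k+\Big(N\ell^{-m}\int_{\mathcal D}F\Big)^{-1}. \tag{A7}
$$

*Step 3: the integral.* Let $0\le y_1\le\dots\le y_m\le\ell/(2\Gamma^q)$. Choose $d_1\in\{y_1+1/k,\ y_1+3/(2k)\}$ with $\cos(2\pi kd_1)\le0$. Set $d_i=\Gamma^{i-1}(y_i+2/k)$ for $i\ge2$. Then $d\in\mathcal D$ and $d_i\asymp y_i\vee k^{-1}$. This map is piecewise affine, has constant Jacobian and is at most two-to-one. The symmetry of $F$, rescaling and (A1) give
$$
\ell^{-m}\int_{\mathcal D}F\gtrsim M^{a-1}G_m(k/M,\tau^2M^{a-1}).
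$$
If $k\ge N$, the last term of (A7) is thus $\lesssim\kappa_N(k)$. If $k<N$, it is $\lesssim(k^{1-a}+\tau^2)/N\le\lambda_k+\kappa_N(k)$. ∎

### A.3. Proof of Theorem 2

By Theorem 1 and independence, $\hat g_k$ is unbiased for $(C\beta)_k$, and $(\hat C\psi_l)_k$ is unbiased for $(C\psi_l)_k$. Let $w$ be the weight vector of $U_{ik}$. Conditionally on the times, Condition 3 and the Cauchy–Schwarz inequality bound the means of $|U_{ik}|^2Y_i^2$ and $|U_{ik}|^2X_{iN}^2$ by a multiple of $\|w\|_T^2$. Both estimators therefore have variance $\lesssim1/\{nI_{N-1}(k)\}$.

Write $|y|_K^2=\sum_{|k|\le K}\lambda_k^{-1}|y_k|^2$ and
$$
Z=|\hat g-C\beta|_K+L\Big\{\sum_{|l|\le K}\langle l\rangle^{-2s}|(\hat C-C)\psi_l|_K^2\Big\}^{1/2}.
$$
Since $s>1/2$, Theorem 1, the monotonicity properties of $\kappa_{N-1}$ and (5) give
$$
EZ^2\lesssim\frac1n\sum_{|k|\le K}\frac1{\lambda_kI_{N-1}(k)}\lesssim\frac Kn\{1+K^a\kappa_{N-1}(K)\}\lesssim K^{-a-2s}.
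$$

Every $b\in\mathcal B_K$ satisfies $|(\hat g-\hat Cb)-C(\beta-b)|_K\le Z$. Let $\beta_K\in\mathcal B_K$ be the Fourier truncation of $\beta$, and put $f=\hat\beta-\beta_K$. The definition (3) yields
$$
|Cf|_K\le2|C(\beta-\beta_K)|_K+2Z.
$$
Condition 1 gives
$$
|C(\beta-\beta_K)|_K\le c_1\|\beta-\beta_K\|_{-a/2}\le c_1LK^{-s-a/2}
$$
and
$$
c_0\|f\|_{-a/2}^2\le\langle Cf,f\rangle\le|Cf|_K\,\|f\|_{-a/2}.
$$
Thus $E\|f\|_{-a/2}^2\lesssim K^{-a-2s}$. The first claim follows because $\|f\|_{-\rho}\le K^{a/2-\rho}\|f\|_{-a/2}$ and $\|\beta-\beta_K\|_{-\rho}\le LK^{-s-\rho}$.

For known covariance, the second term of $Z$ vanishes and $I_N$ replaces $I_{N-1}$. ∎

### A.4. Information in a narrow bump

**LEMMA A1.** *Let $\varphi$ be a fixed infinitely differentiable function supported in $[-1,1]$. Let $u(t)=\varphi\{(t-t_*)/h\}$, where $0<h\le1/8$. Then*
$$
EJ_T(u)\lesssim\frac h{h^a+\kappa_N(1/h)}.
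$$
*If $N\ge2$ and $B$ is a set at distance more than $1/8$ from $t_*$, then*
$$
E\big[J_T(u)\,1\{T_j\in B\text{ for some }j\}\big]\lesssim\frac h{h^a+\kappa_{N-1}(1/h)}.
$$

*Proof.* Take $t_*=0$ and represent the times in $[-1/2,1/2)$. Let $\bar J_T$ be the smaller of $\tau^{-2}\sum_ju(T_j)^2$ and the infimum of $\|f\|_{a/2}^2$ over all $f$ that are supported in $[-1/8,1/8]$ and agree with $u$ at the times. By (A2), $J_T(u)\le\bar J_T$.

Taking $f=u$ gives $E\bar J_T\lesssim\min(h^{1-a},Nh/\tau^2)$. By (4), this proves the first bound when $h\ge1/N$. Assume now that $h<1/N$.

*Step 1: interpolation at one scale.* If no time lies in $[-h,h]$, then $\bar J_T=0$. Otherwise, order the times as $|t_0|\le|t_1|\le\cdots$ and put $d_i=h\vee|t_i|$. For $r\le m$, apply (A3) to $u$, with $t_0,\dots,t_p$ the nodes of modulus at most $2h$. The sum over the other nodes vanishes. On the support of $u$, those other nodes satisfy $|t-t_i|\ge d_i/2\ge h$. Therefore
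$$
|u[t_0,\dots,t_r]|\lesssim\prod_{i=1}^rd_i^{-1}. \tag{A8}
$$

Set $R^*=\min(1/8,d_m)$ if $m=q+1$, and $R^*=1/8$ otherwise. Consider the scales $R=2^lh\le R^*$, where $l\ge0$ is an integer. For $R=h$, let $f_R=u$.

For $R\ge2h$, at most $m+1$ times lie in $(-R,R)$. Let $P_R$ be the polynomial of least degree that interpolates $u$ at these times. Put $f_R(t)=P_R(t)\chi(t/R)$, where $\chi$ is a fixed smooth function that equals one on $[-1/2,1/2]$ and is supported in $(-1,1)$. Then $f_R=u$ at all $N$ times.

Newton's formula and (A8) give
$$
\sup_{[-R,R]}|P_R|\lesssim\Pi_R:=\prod_{i=1}^m\max(1,R/d_i).
$$
The degree of $P_R$ is bounded. Scaling for integer $r$, followed by interpolation, thus gives
$$
\|f_R\|_r\lesssim R^{1/2-r}\,\Pi_R\qquad(0\le r\le a).
$$
This also holds for $R=h$.

*Step 2: combining the scales.* Let $v_R=R^{a-1}\Pi_R^{-2}$. For $R\le R'$,
$$
|\langle f_R,f_{R'}\rangle_{a/2}|\le\|f_R\|_{(a-1)/2}\,\|f_{R'}\|_{(a+1)/2}\lesssim(v_Rv_{R'})^{-1/2}(R/R')^{1/2}.
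$$
The scales are dyadic, so $\|\sum_Rv_Rf_R\|_{a/2}^2\lesssim\sum_Rv_R$. The interpolant $f=\sum_Rv_Rf_R/\sum_Rv_R$ therefore satisfies $\|f\|_{a/2}^2\lesssim1/\sum_Rv_R$.

We claim that
$$
V(d)=\int_0^1v_R\,\frac{\mathrm dR}R\lesssim\sum_Rv_R.
$$
The range $R\le h$ contributes $v_h/(a-1)$. The range $[h,R^*]$ is comparable with the dyadic sum. The range $[R^*,1]$ contributes $\lesssim v_{R^*}$: either $R^*=1/8$, or $v_R$ is proportional there to $R^{a-1-2m}$ with $2m>a-1$. This proves the claim.

Combining it with the other entry in the definition of $\bar J_T$, we obtain the pathwise bound
$$
\bar J_T\lesssim\sum_{j=1}^N1\{|T_j|\le h\}\,F(d). \tag{A9}
$$

*Step 3: expectation.* On the event $|T_j|\le h$, we have $d=r\vee h$, where $r_1\le\dots\le r_m$ are the $m$ smallest moduli among the other $N-1$ times. For $m\ge1$, their joint density is at most
$$
(2N)^m(1-2r_m)^{N-1-m}\lesssim N^m\exp(-2Nr_m).
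$$
Substitute $y=Nr$ and divide the domain into unit cubes. Since $F$ is nonincreasing in each argument, (A1) gives
$$
E\bar J_T\lesssim Nh\int_{[0,1]^m}F\{(y/N)\vee h\}\,\mathrm dy\asymp h/\kappa_N(1/h).
$$
For $m=0$, this follows directly from (A9). Together with $\bar J_T\lesssim h^{1-a}$, it proves the first bound, with $\bar J_T$ in place of $J_T(u)$.

If $N\ge q+3$, then $m_N=m_{N-1}$ and $\kappa_N\asymp\kappa_{N-1}$, so the second bound follows from the first. If $N\le q+2$, note that deleting a time in $B$ leaves $\bar J_T$ unchanged. Sum over the boundedly many possible indices of that time, and apply the first bound to the other $N-1$ times. ∎

### A.5. Proofs of Theorems 3 and 5

Theorem 2 supplies the upper bounds. We first prove the lower bound for unknown covariance.

*Step 1: the alternatives.* Let $K=K_{N-1}$ and $h=1/K$. By (4) and (5), we may assume that $K\ge16$. Choose a nonzero $\varphi$ that is the $\lceil a\rceil$th derivative of a smooth function supported in $(-1,1)$. For a small constant $\eta>0$, put $\delta=\eta K^{-a-s}$ and
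$$
u_b(t)=\delta\,\varphi\{(t-2bh)/h\},\qquad b=1,\dots,\lfloor K/16\rfloor.
$$
These functions have disjoint supports and zero integrals, and $\|u_b\|_0^2\asymp\delta^2/K$. For real coefficients $z_b$,
$$
\Big\|\sum_bz_bu_b\Big\|_r^2\lesssim\delta^2K^{2r-1}\sum_bz_b^2\qquad(-a\le r\le a+s). \tag{A10}
$$
For integer $r\ge-\lceil a\rceil$, this follows by differentiating or integrating the bumps. Interpolation gives the remaining values. In particular, $u_\theta=\sum_b\theta_bu_b$ satisfies $\|u_\theta\|_{a+s}\lesssim\eta$ for every vector of signs $\theta$.

Fix a smooth function $v$ supported in $B=[1/2,3/4]$ with $\int v=1$. Let $b_0=\min(L,\sigma)/2$, regarded as a constant function. Define
$$
C_\theta=\Lambda-u_\theta\otimes v-v\otimes u_\theta,\qquad
\beta_\theta=b_0+\alpha\Lambda^{-1}u_\theta+\alpha'\Lambda^{-1}v,
$$
where $\alpha$ and $\alpha'$ solve
$$
\alpha=b_0+\alpha\langle u_\theta,v\rangle_{a/2}+\alpha'\|v\|_{a/2}^2,\qquad
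\alpha'=\alpha\|u_\theta\|_{a/2}^2+\alpha'\langle u_\theta,v\rangle_{a/2}.
$$
For small $\eta$, the solution is unique, with $\alpha=b_0+O(\eta)$ and $\alpha'=O(\eta^2)$. The equations say that $\alpha=\langle v,\beta_\theta\rangle$ and $\alpha'=\langle u_\theta,\beta_\theta\rangle$. Hence $C_\theta\beta_\theta=b_0$ for every $\theta$.

The operator $\Lambda^{-1/2}(C_\theta-\Lambda)\Lambda^{-1/2}$ has norm $O(\eta)$, and $\|\beta_\theta-b_0\|_s=O(\eta)$. Conditions 1 and 2 therefore hold for small $\eta$. Take $X$, $\varepsilon$ and $e$ Gaussian, with $\mathrm{var}(\varepsilon)=\tau^2$ and
$$
\mathrm{var}(e)=\sigma^2-\langle C_\theta\beta_\theta,\beta_\theta\rangle\in[\sigma^2/2,\sigma^2].
$$
Then Condition 3 holds, and neither $\mathrm{var}(Y)$ nor $\mathrm{cov}\{X(t),Y\}$ depends on $\theta$.

*Step 2: divergence.* Given $T$, the vector $(\mathbf X,Y)$ is centred Gaussian with a covariance matrix $\Omega_\theta$. The variance of $e$ is bounded below and that of $\langle X,\beta_\theta\rangle$ is bounded above. With Condition 1, this gives $\Omega_\theta\succeq c\,\mathrm{diag}(\Sigma_T,1)$ for a constant $c>0$.

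Let $\theta'$ differ from $\theta$ only in coordinate $b$. Then
$$
\Delta=\Omega_{\theta'}-\Omega_\theta=\pm2(\mathsf u\mathsf v^{\mathrm T}+\mathsf v\mathsf u^{\mathrm T}),\qquad
\mathsf u=(u_b(T),0),\quad \mathsf v=(v(T),0).
$$
The two conditional Kullback–Leibler divergences sum to
$$
\tfrac12\mathrm{tr}(\Omega_\theta^{-1}\Delta\Omega_{\theta'}^{-1}\Delta)\lesssim J_T(u_b)\,J_T(v).
$$
By (A2), $J_T(v)$ is bounded, and it vanishes unless some time lies in $B$. The second assertion of Lemma A1 and (5) therefore bound the divergence between the full samples by a multiple of
$$
\frac{n\delta^2K^{-1}}{K^{-a}+\kappa_{N-1}(K)}=\eta^2.
$$
Fix $\eta$ so small that, by Pinsker's inequality, the total variation distance is at most $1/2$.

*Step 3: reduction to testing.* We use Assouad's argument (Tsybakov, 2009, Chapter 2). Given an estimator $\tilde\beta$, let $\hat\theta_b$ be the sign of $\langle\tilde\beta-b_0,\Lambda u_b\rangle$, and put $S=\{b:\hat\theta_b\ne\theta_b\}$. Under the uniform prior on $\theta$, Step 2 shows that each sign is wrong with probability at least $1/4$. Thus $E|S|\gtrsim K$.

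The supports of $v$ and $u_b$ are disjoint, so $\langle\beta_\theta-b_0,\Lambda u_b\rangle=\alpha\theta_b\|u_b\|_0^2$. For $f=\sum_{b\in S}\theta_bu_b$, it follows that
$$
\alpha|S|\,\|u_1\|_0^2\le\langle\beta_\theta-\tilde\beta,\Lambda f\rangle\le\|\tilde\beta-\beta_\theta\|_{-\rho}\,\|f\|_{\rho-a}.
$$
By (A10),
$$
\|\tilde\beta-\beta_\theta\|_{-\rho}^2\gtrsim|S|\,\delta^2K^{2a-2\rho-1}.
$$
Taking expectations gives $\mathcal R\gtrsim K^{-2(s+\rho)}$.

*Step 4: known covariance.* Take $K=K_N$, $C_\theta=\Lambda$ and $\beta_\theta=\Lambda^{-1}u_\theta$, and choose $\mathrm{var}(e)$ as before. Step 2 holds with $\mathsf v=(0,\dots,0,1)$, so the conditional divergence is $\lesssim J_T(u_b)$. We now use the first assertion of Lemma A1. Step 3 holds with $b_0=0$ and $\alpha=1$. This completes the proof of Theorem 3.

For Theorem 5, the bound $E\bar J_T\lesssim\min(h^{1-a},Nh/\tau^2)$ uses only the marginal laws of the times, and (A9) is pathwise. Suppose that $h<1/N$ and $|t_0|\le h$. Separation then gives $d_i\ge c_3/(2N)$ for $i\ge1$, and hence $V(d)\gtrsim N^{1-a}$. For all $h\le1/8$, we conclude that
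$$
EJ_T(u)\lesssim h/(h^a+\tau^2/N+N^{-a}).
$$
Repeat Step 4 with $\tau^2/N+N^{-a}$ in place of $\kappa_N$ in (5). ∎

### A.6. Proof of Theorem 4

Write $\kappa$ and $K$ for the effective noise and the solution of (5) that apply in Theorem 3. For both $\mathcal R$ and $\mathcal R^\circ$,
$$
\kappa(x)\asymp N^{-a}/G_m(x/N,\tau^2N^{a-1}),
$$
with the stated value of $m$. The monotonicity of $x^{a-1}\kappa(x)$ and (4) give
$$
x^a\kappa(x)\gtrsim x/N\qquad(x\ge N). \tag{A11}
$$

(a) By (5) and the two monotonicity properties of $\kappa$, we have $K\asymp K_\infty$ if and only if $K_\infty^a\kappa(K_\infty)\lesssim1$. By (4) and (A11), this is equivalent to $N\gtrsim K_\infty+\tau^2K_\infty^a$.

(b) Here (4) gives $\kappa\asymp\tau^2/N$. Substitute this in (5).

(c) Let $p=\min(m,q)$, $c=a-1-2p$ and $0<y_1\le\dots\le y_m\le1$. Set $y_0=0$ and $y_{m+1}=1$. On $[y_j,y_{j+1}]$, the integrand of $V_m$ is $y_1^2\cdots y_j^2R^{a-2-2j}$. Integration gives
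$$
V_m(y)\asymp y_1^2\cdots y_p^2\times\begin{cases}y_{p+1}^{\,c},&c>0,\\ 1+\log(y_{p+1}/y_p),&c=0.\end{cases}
$$
We evaluate $G_m(x,0)$ for $x\ge1$, using $\int_0^1(y\vee x^{-1})^{-2}\mathrm dy\asymp x$.

If $c>0$ and $m=p$, then $G_m(x,0)\asymp x^p$.

If $c>0$ and $m=p+1$, then
$$
G_m(x,0)\asymp x^p\int_0^1(y\vee x^{-1})^{-c}\,\mathrm dy.
$$
The upper bound follows by dropping the ordering. The lower bound follows by restricting to $y_1,\dots,y_p\le1/x$. The last integral has order $1$, $1+\log x$ or $x^{c-1}$, according as $c<1$, $c=1$ or $c>1$.

If $c=0$, the same restriction gives $G_m(x,0)\gtrsim x^p/(1+\log x)$. For the converse, the region where $y_p\le x^{-2/3}$ and $y_{p+1}\ge x^{-1/3}$ contributes $\lesssim x^p/(1+\log x)$. Its complement contributes $\lesssim x^{p-1/3}$.

In all cases, therefore,
$$
G_m(x,0)\asymp x^\omega(1+\log x)^\gamma.
$$
If $N\le K_\infty$, then $K\gtrsim N$ by (4) and (5). With $x=1\vee(K/N)$, equation (5) becomes
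$$
x^{2a+2s+1-\omega}(1+\log x)^{-\gamma}\asymp(K_\infty/N)^{a+2s+1}.
$$
Solving for $x$ proves (c).

(d) Let $x^{-2p}\le\epsilon\le1$. Since $V_m(y)\gtrsim\prod y_i^2$ on $(0,1]^m$, we have $\epsilon+V_m(y)\gtrsim\epsilon^{1/2}\prod y_i$. Hence
$$
G_m(x,\epsilon)\lesssim\epsilon^{-1/2}(1+\log x)^m.
$$
The set where $y_1,\dots,y_p\le\epsilon^{1/(2p)}$ has volume $\epsilon^{1/2}$. On this set $V_m(y\vee x^{-1})\lesssim\epsilon(1+\log x)$, because $2p\le a-1$. Hence
$$
G_m(x,\epsilon)\gtrsim\epsilon^{-1/2}/(1+\log x).
$$
Take $x=\tilde K/N$ and $\epsilon=\tau^2N^{a-1}$. Then $\kappa(\tilde K)$ has order $\tau N^{-(a+1)/2}$, up to a power of $1+\log x$. By (A11), the left side of (5) at $\tilde K$ equals $n$ up to such a power. That side is the product of $K^{a+2s+1}$ and a nondecreasing function of $K$. Thus $K$ and $\tilde K$ agree up to a power of $1+\log x$. ∎
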